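# The Price of Resetting Stepsizes in Tuning-Free Bilevel Optimization: A Tight Complexity Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The double-loop tuning-free bilevel optimizer D-TFBO of Yang et al. solves its inner problems by AdaGrad-Norm and resets the inner stepsizes in every outer iteration. Its best known gradient complexity is $\mathcal O(1/\epsilon^2)$, compared with $\mathcal O(1/\epsilon)$ for tuned methods. In this paper, we determine what the reset costs. Whenever twice the reset value lies in the range of admissible lower-level curvatures, the worst-case gradient complexity of D-TFBO is
$$\Theta\big(\min\{d\,\epsilon^{-3/2},\ \epsilon^{-2}\}\big),$$
where $d$ is the lower-level dimension. The known bound is therefore loose by $\epsilon^{-1/2}$ in every fixed dimension, and tight exactly when $d=\Omega(\epsilon^{-1/2})$. Along the way, we show that AdaGrad-Norm takes $\Theta(\min\{d\epsilon^{-1/2},\epsilon^{-1}\})$ worst-case iterations on smooth, strongly convex functions with Lipschitz Hessian. We also give a fixed scalar problem on which the exponent $3/2$ persists under randomized resets. Finally, deleting the reset reduces the complexity to $\mathcal O(1/\epsilon)$ in all dimensions, still without tuning.

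## 1 Introduction

Bilevel optimization models tasks in which one learning problem is nested inside another, such as hyperparameter selection and meta-learning [5]. We consider
$$\min_{x\in\mathbb R^{d_x}}\Phi(x):=f\big(x,y^*(x)\big)\qquad\text{s.t.}\quad y^*(x)=\arg\min_{y\in\mathbb R^{d}}g(x,y),$$
where $g(x,\cdot)$ is strongly convex and $\Phi$ may be nonconvex. The goal is an $\epsilon$-accurate stationary point, meaning $\|\nabla\Phi(x)\|^2\le\epsilon$.

Yang, Ban, Huang, Ma and Ji [14] introduced two methods for this problem that use no problem parameters. Their single-loop method S-TFBO needs $\mathcal O(\epsilon^{-1}\log^4(1/\epsilon))$ gradient evaluations. Their double-loop method D-TFBO carries the inner *variables* from one outer iteration to the next, but resets the inner *stepsizes*. They bound its complexity by $\mathcal O(\epsilon^{-2})$. They regard the reset as beneficial, and attribute the gap to tuned methods to the unknown parameters. To our knowledge, no lower bound has tested this explanation. We therefore ask:

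*What is the true complexity of D-TFBO, and how much of it is caused by the reset?*

Our contributions are as follows.

- We bound the length of a sub-loop by a covering number of the Hessian spectrum. This improves the complexity of the unmodified D-TFBO to $\mathcal O(\min\{d\epsilon^{-3/2},\epsilon^{-2}\})$ under the assumptions of [14].
- We prove a matching lower bound for every $d$. The lower-level function is quadratic, and its condition number can be arbitrarily close to one. Thus the dimension governs the complexity, although neither the algorithm nor the assumptions refer to it.
- We show that a polynomial loss does not require fitting the instance to the algorithm. On one fixed scalar problem, $T$ outer iterations cost $\Omega(T^{3/2}/\log T)$, however the reset values are chosen from a fixed interval.
- We show that the same method without the reset has complexity $\mathcal O(1/\epsilon)$. Hence the whole gap in $\epsilon$ is due to the reset.

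| Method | Previous bound | This paper |
|---|---|---|
| One AdaGrad-Norm loop | $\mathcal O(\epsilon^{-1})$ [12] | $\Theta(\min\{d\epsilon^{-1/2},\epsilon^{-1}\})$ |
| D-TFBO | $\mathcal O(\epsilon^{-2})$ [14] | $\Theta(\min\{d\epsilon^{-3/2},\epsilon^{-2}\})$ |
| D-TFBO without reset | none | $\mathcal O(\epsilon^{-1})$ |

## 2 Related Work

**Bilevel Optimization.** Methods based on implicit differentiation with tuned stepsizes were analyzed by Ghadimi and Wang [6]. Ji et al. [7] studied how the lengths of warm-started sub-loops affect the complexity. In high dimension, order $1/\epsilon$ evaluations are necessary even for single-level nonconvex problems [2].

**Adaptive Algorithms.** Ward, Wu and Bottou [11] analyzed AdaGrad-Norm on nonconvex functions. For strongly convex functions, Xie, Wu and Ward [12] split a run into two stages. The first lasts $\mathcal O(1/\epsilon)$ steps, until the stepsize is small enough, and the second converges linearly. Our bounds on the accumulators adapt arguments from these two papers. Lower bounds for AdaGrad are known for stochastic nonconvex problems [8] and composite problems [1]. Our mechanism is different: it comes from the classical stability threshold of gradient descent, studied in deep learning as the edge of stability [3].

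**Tuning-free Nested Algorithms.** The closest work is [14]. Shi, Xiao and Jiang [10] extended D-TFBO to manifolds and obtained the same $\mathcal O(\epsilon^{-2})$ bound on lower-level gradients. Shi et al. [9] list this as the current bound for D-TFBO, and reach $\widetilde{\mathcal O}(1/\epsilon)$ by replacing both the inner and outer stepsize rules. For minimax problems, the NeAda framework of Yang, Li and He [13] already carries the inner accumulator across outer iterations, and that idea is theirs. Their deterministic $\widetilde{\mathcal O}(1/\epsilon)$ guarantee assumes a linearly convergent inner solver. Our analysis of the reset-free method does not need this assumption.

## 3 Algorithm

### 3.1 Hypergradient Estimation

Define
$$R(x,y,v)=\tfrac12v^\top\nabla_y\nabla_yg(x,y)v-v^\top\nabla_yf(x,y),\qquad \bar\nabla f(x,y,v)=\nabla_xf(x,y)-\nabla_x\nabla_yg(x,y)v,$$
and let $\hat v(x,y)$ minimize $R(x,y,\cdot)$. Implicit differentiation gives $\nabla\Phi(x)=\bar\nabla f(x,y,\hat v(x,y))$ at $y=y^*(x)$. Estimating it requires two strongly convex minimizations, one in $y$ and one in $v$.

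Both use the same *sub-loop* $\mathrm{Ada}(F,z_0,b_0)$. Given a tolerance $\tau$, it iterates
$$r_p=\nabla F(z_p),\qquad b_{p+1}^2=b_p^2+\|r_p\|^2,\qquad z_{p+1}=z_p-\frac{r_p}{b_{p+1}}.\tag{1}$$
It stops at $P=\min\{p\ge0:\|r_p\|^2\le\tau\}$ and returns $(z_P,b_P)$. We call $b_p$ the *accumulator*.

### 3.2 The Double-Loop Method with and without Resets

**Algorithm 1 (D-TFBO [14]).** Input: $x_0,y_0,v_0$, positive numbers $\alpha_0,\beta_0,\gamma_0$, and $T$. Set $\tau=1/T$ and $(y,v,\beta,\gamma)=(y_0,v_0,\beta_0,\gamma_0)$. For $t=0,\dots,T-1$:

1. Reset $\beta\leftarrow\beta_0$ and $\gamma\leftarrow\gamma_0$.
2. Set $(y,\beta)\leftarrow\mathrm{Ada}(g(x_t,\cdot),y,\beta)$, which takes $P_t$ steps.
3. Set $(v,\gamma)\leftarrow\mathrm{Ada}(R(x_t,y,\cdot),v,\gamma)$, which takes $Q_t$ steps.
4. Set $G_t=\bar\nabla f(x_t,y,v)$, $\ \alpha_{t+1}^2=\alpha_t^2+\|G_t\|^2$, and $x_{t+1}=x_t-G_t/\alpha_{t+1}$.

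**Algorithm 2 (reset-free D-TFBO).** Run Algorithm 1 without step 1.

We write $y_t^0,v_t^0$ for the inputs of the two sub-loops in iteration $t$, and $\bar y_t,\bar v_t$ for their outputs.

## 4 Theoretical Analysis

### 4.1 Technical Challenges

On a quadratic, one step of (1) multiplies the gradient component with eigenvalue $\lambda$ by $1-\lambda/b_{p+1}$. The component grows if $2b_{p+1}<\lambda$, decays if $2b_{p+1}>\lambda$, and changes slowly near equality. Turning this observation into tight bounds raises three difficulties.

- For nonquadratic $F$, the components interact, and the gradient norm can rise and fall many times.
- A slow run must keep $\|r_p\|^2$ above $\tau$ at every step, yet of order $\tau$ on average. The gradients also determine the stepsizes.
- One slow sub-loop is not enough. Order $T$ consecutive sub-loops must be slow despite their warm starts.

### 4.2 Assumptions and Definitions

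We use the assumptions of [14], with explicit bounds on the initial gaps.

**Assumption 1.** The functions $f,g$ are $C^2$, and $g(x,\cdot)$ is $\mu$-strongly convex for every $x$.

**Assumption 2.** The maps $f$, $\nabla f$ and $\nabla g$ are Lipschitz with constants $L_{f,0}$, $L_{f,1}$ and $L:=L_{g,1}$. The maps $\nabla_x\nabla_yg$ and $\nabla_y\nabla_yg$ are $L_{g,2}$-Lipschitz.

**Assumption 3.** The initial points $x_0,y_0,v_0$ are zero, $\Phi(0)-\inf\Phi\le\Delta$, and $\|y^*(0)\|\le D$.

**Definition 1.** Fix positive values of these seven parameters. Let $\mathcal P_d$ be the class of problems with lower-level dimension $d$ that satisfy Assumptions 1–3. The cost of a run is
$$\mathrm{Gc}=\sum_{t<T}(1+P_t+Q_t).$$

Up to an absolute factor, $\mathrm{Gc}$ counts all gradients and Hessian- or Jacobian-vector products. Constants, including those in $\mathcal O,\Omega,\Theta$, may depend on the seven parameters and on $\alpha_0,\beta_0,\gamma_0$. They never depend on $T,\tau,\epsilon,d$ or $d_x$. All proofs are in the supplementary material.

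### 4.3 Complexity Analysis for Algorithm 1

We begin with a bound that does not depend on how the accumulators are initialized. Its first inequality is the outer rate of [14].

**Proposition 1.** Under Assumptions 1–3, let each sub-loop start from any positive accumulator. Then all sub-loops terminate, and there are constants $C_0,E$ such that
$$\frac1T\sum_{t<T}\|\nabla\Phi(x_t)\|^2\le\frac{C_0}T,\qquad \sum_{t<T}\Big(\|y_t^0-y^*(x_t)\|^2+\|v_t^0-\hat v(x_t,\bar y_t)\|^2\Big)\le E.$$

The next two propositions describe a single sub-loop.

**Proposition 2.** Let $\mu I\preceq\nabla^2F\preceq LI$, let $\nabla^2F$ be $L_{g,2}$-Lipschitz, and let $z^*$ minimize $F$. Let $\tau\in(0,1]$. Suppose that $k$ intervals of length $\sqrt\tau$ cover the eigenvalues of $\nabla^2F(z^*)$ that exceed $2b_0$. Then
$$P\le \frac{C(1+k)}{\sqrt\tau},$$
where $C$ depends only on $\mu,L,L_{g,2},b_0$ and an upper bound on $\|z_0-z^*\|$.

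One can always take $k\le\min\{d,1+L/\sqrt\tau\}$, so $P=\mathcal O(\min\{d/\sqrt\tau,1/\tau\})$. One can also take $k$ to be the number of distinct eigenvalues. This is small, for example, when the Hessian is a multiple of the identity plus a low-rank matrix.

**Proposition 3.** Let $b_0,\tau>0$ and $\eta\in(0,\frac12]$. Let $n$ be an integer with $1\le n\le\min\{d,\ \eta b_0/(50\sqrt\tau)\}$. There are a diagonal $H\in\mathbb R^{d\times d}$ with spectrum in $[2b_0,2b_0(1+\eta)]$ and a vector $r_0$ with $\|r_0\|\le50\sqrt\tau$ with the following property. On a quadratic with Hessian $H$, the sub-loop started at gradient $r_0$ takes
$$P\ge\frac{n\,b_0}{142\sqrt\tau}$$
steps.

Thus the worst-case length of a sub-loop is $\Theta(\min\{d/\sqrt\tau,1/\tau\})$ when $\mu\le2b_0<L$. The slow run starts only $\mathcal O(\sqrt\tau)$ away from the minimizer. A single outer step can move the minimizer that far, which lets us repeat the slow run.

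**Theorem 1.** Algorithm 1 has the following properties.

**(a)** Every problem in $\mathcal P_d$ has $\mathrm{Gc}=\mathcal O(\min\{dT^{3/2},T^2\})$.

**(b)** Suppose $\mu\le2\beta_0<L$, and fix $A\ge1$. There are $c,T_0>0$ such that the following holds for all $T\ge T_0$ and $d\ge1$. For some problem in $\mathcal P_d$ with $d_x=1$ and quadratic $g$, and some $t_*\le T$,
$$\|\nabla\Phi(x_t)\|^2>\frac AT\quad\text{for all }t\le t_*,\qquad\sum_{t<t_*}P_t\ge c\min\{dT^{3/2},T^2\}.$$
If $\mu\le2\gamma_0<L$, the same statement holds with $Q_t$ in place of $P_t$.

**(c)** If $2\min\{\beta_0,\gamma_0\}>L$, every problem in $\mathcal P_d$ has $\mathrm{Gc}=\mathcal O(T)$.

**Corollary 1.** Suppose $2\beta_0$ or $2\gamma_0$ lies in $[\mu,L)$. With $T=\lceil C_0/\epsilon\rceil$, Algorithm 1 produces an $\epsilon$-accurate iterate. Its worst-case cost over $\mathcal P_d$, as $\epsilon\to0$, is
$$\Theta\big(\min\{d\,\epsilon^{-3/2},\ \epsilon^{-2}\}\big).$$
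The lower bound holds even if the run is stopped at its first $\epsilon$-accurate iterate.

The condition in (c) cannot be ensured without information about $L$. For every fixed $\beta_0$, part (b) supplies hard problems whose lower-level condition number is arbitrarily close to one.

**Remark 1.** We do not claim the lower bound when both $2\beta_0$ and $2\gamma_0$ lie outside $[\mu,L)$. Also, the instances in (b) depend on $T$ and the initialization, and they use exact cancellations. The next result shows that the exponent $3/2$ needs none of these features.

**Theorem 2.** There is one problem with $d_x=d=1$, satisfying Assumptions 1–3 with absolute constants, that has the following property. Let step 1 of Algorithm 1 reset $\beta$ to arbitrary values in $[\frac34,\frac78]$, possibly random or dependent on the history. Then, for every $\alpha_0>0$ and every realization of these values,
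$$\sum_{t<T}P_t=\Omega\big(T^{3/2}/\log T\big).$$

### 4.4 Complexity Analysis for Algorithm 2

Each inner step increases a squared accumulator by more than $\tau$. Algorithm 1 may repeat the same increase in every outer iteration, whereas Algorithm 2 makes it only once.

**Theorem 3.** For all $\alpha_0,\beta_0,\gamma_0>0$ and every problem in $\mathcal P_d$, Algorithm 2 has $\mathrm{Gc}=\mathcal O(T)$.

**Corollary 2.** Algorithm 2 produces an $\epsilon$-accurate iterate with gradient complexity $\mathcal O(1/\epsilon)$.

This matches tuned methods in $\epsilon$ and is smaller than the bound for S-TFBO in [14] by a factor of $\log^4(1/\epsilon)$.

## 5 Conclusion

We determined the worst-case complexity of D-TFBO jointly in the accuracy and the lower-level dimension. Each reset can force the accumulator to cross the Hessian spectrum again, and each cluster of eigenvalues can delay it for order $\epsilon^{-1/2}$ steps. Keeping the accumulator removes this cost. We have not optimized the dependence on the condition number, and the cost of resets with stochastic gradients remains open.

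## References

[1] M. Bojović, S. Salzo, and M. Pontil. AdaGrad does not adapt to Hölder-smoothness for composite objectives. arXiv:2606.29893, 2026.

[2] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

[3] J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, and A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*, 2021.

[4] W. A. Coppel. *Dichotomies in Stability Theory*. Springer, 1978.

[5] L. Franceschi, P. Frasconi, S. Salzo, R. Grazzi, and M. Pontil. Bilevel programming for hyperparameter optimization and meta-learning. *ICML*, 2018.

[6] S. Ghadimi and M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.

[7] K. Ji, M. Liu, Y. Liang, and L. Ying. Will bilevel optimizers benefit from loops. *NeurIPS*, 2022.

[8] R. Jiang, D. Maladkar, and A. Mokhtari. Provable complexity improvement of AdaGrad over SGD: Upper and lower bounds in stochastic non-convex optimization. arXiv:2406.04592, 2024.

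[9] X. Shi, Y. Du, R. Xiao, M.-C. Yue, and R. Jiang. An adaptive algorithm for nonconvex bilevel optimization under the uniform Polyak–Łojasiewicz condition. arXiv:2512.24291.

[10] X. Shi, R. Xiao, and R. Jiang. An adaptive algorithm for bilevel optimization on Riemannian manifolds. arXiv:2504.06042, 2025.

[11] R. Ward, X. Wu, and L. Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. *JMLR*, 2020.

[12] Y. Xie, X. Wu, and R. Ward. Linear convergence of adaptive stochastic gradient descent. *AISTATS*, 2020.

[13] J. Yang, X. Li, and N. He. Nest your adaptive algorithm for parameter-agnostic nonconvex minimax optimization. *NeurIPS*, 2022.

[14] Y. Yang, H. Ban, M. Huang, S. Ma, and K. Ji. Tuning-free bilevel optimization: New algorithms and convergence analysis. arXiv:2410.05140, 2024.

---

# Supplementary Material

## A Proof Sketch

**Step 1.** We bound the accumulators and the total warm-start error (Appendix B).

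**Step 2.** We show that $2b_p$ crosses an interval of length $2\delta$, at distance $\delta$ from the spectrum, in $\mathcal O(\delta^{-1}\log(4\delta/\sqrt\tau))$ steps. Summing over dyadic $\delta$ gives Proposition 2 (Appendix C.1).

**Step 3.** We prescribe a slowly growing accumulator and place eigenvalues so that the gradient components peak one after another. Brouwer's theorem makes the prescription self-consistent, which gives Proposition 3 (Appendix C.2).

**Step 4.** We let each outer step restore the initial gradient of this run, up to sign, and obtain Theorem 1 (Appendices C.3 and C.4).

**Step 5.** Theorem 2 follows from an invariant region for a scalar sub-loop (Appendix D). Theorem 3 follows by telescoping across sub-loops (Appendix E).

## B Proofs of Preliminary Lemmas

Every positive nondecreasing sequence $(a_p)$ satisfies
$$\sum_{p<n}\frac{a_{p+1}^2-a_p^2}{a_{p+1}}\ge a_n-a_0,\qquad\sum_{p<n}\frac{a_{p+1}^2-a_p^2}{a_{p+1}^2}\le2\log\frac{a_n}{a_0}.\tag{2}$$
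The second inequality uses $1-1/u\le\log u$.

**Lemma 1.** If $a\ge a_0>0$, $\ell>0$ and $a-a_0\le S+\ell\log(a/a_0)$, then
$$a\le2a_0+2S+2\ell\max\{0,\log(2\ell/a_0)\}.$$

*Proof.* Substitute $\log(a/a_0)\le a/(2\ell)+\log(2\ell/a_0)$ and rearrange. ∎

**Lemma 2.** Let $F$ be convex and $L$-smooth with minimizer $z^*$. Then the sub-loop terminates, and
$$P\tau\le b_P^2-b_0^2,\qquad b_P-b_0\le\frac L2\|z_0-z^*\|^2+L\log\frac{b_P}{b_0}.\tag{3}$$

*Proof.* Cocoercivity gives $\langle r_p,z_p-z^*\rangle\ge\|r_p\|^2/L$. Hence
$$\|z_{p+1}-z^*\|^2\le\|z_p-z^*\|^2-\Big(\frac2L-\frac1{b_{p+1}}\Big)\frac{\|r_p\|^2}{b_{p+1}}.\tag{4}$$
Summing (4) and using (2) gives the second inequality of (3), with any finite $n\le P$ in place of $P$. The first holds for such $n$ because $\|r_p\|^2>\tau$ for $p<P$. Lemma 1 bounds $b_n$ uniformly in $n$, so $P$ is finite. ∎

**Proof of Proposition 1.** Termination follows from Lemma 2.

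By Assumptions 1 and 2, $y^*$ is $(L/\mu)$-Lipschitz. The map $\hat v=[\nabla_y\nabla_yg]^{-1}\nabla_yf$ is bounded by $L_{f,0}/\mu$ and is jointly Lipschitz with constant $L_{f,1}/\mu+L_{f,0}L_{g,2}/\mu^2$. Therefore $(x,y)\mapsto\bar\nabla f(x,y,\hat v(x,y))$ is Lipschitz, and $\nabla\Phi$ is $L_\Phi$-Lipschitz for a constant $L_\Phi$.

The stopping rules and strong convexity give
$$\|\bar y_t-y^*(x_t)\|\le\sqrt\tau/\mu,\qquad\|\bar v_t-\hat v(x_t,\bar y_t)\|\le\sqrt\tau/\mu.\tag{5}$$
Thus $\|G_t-\nabla\Phi(x_t)\|^2\le C_1\tau$ for a constant $C_1$. Smoothness and Young's inequality yield
$$\Phi(x_{t+1})\le\Phi(x_t)-\frac{\|G_t\|^2}{2\alpha_{t+1}}+\frac{C_1\tau}{2\alpha_0}+\frac{L_\Phi\|G_t\|^2}{2\alpha_{t+1}^2}.$$
Summing, and using (2) and $T\tau=1$, we get
$$\alpha_T-\alpha_0\le2\Delta+C_1/\alpha_0+2L_\Phi\log(\alpha_T/\alpha_0).$$
By Lemma 1, $\alpha_T=\mathcal O(1)$. Consequently
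$$\sum_{t<T}\|\nabla\Phi(x_t)\|^2\le2\alpha_T^2+2C_1=\mathcal O(1),\qquad\sum_{t<T}\|x_{t+1}-x_t\|^2\le2\log\frac{\alpha_T}{\alpha_0}=\mathcal O(1).$$

For $t\ge1$ we have $y_t^0=\bar y_{t-1}$ and $v_t^0=\bar v_{t-1}$. By (5) and the Lipschitz properties, each of
$$\|y_t^0-y^*(x_t)\|,\qquad\|\bar y_t-\bar y_{t-1}\|,\qquad\|v_t^0-\hat v(x_t,\bar y_t)\|$$
is $\mathcal O(\sqrt\tau+\|x_t-x_{t-1}\|)$. Their squares therefore sum to $\mathcal O(1)$. At $t=0$, the two initial errors are at most $D$ and $L_{f,0}/\mu$. ∎

## C Proof of Theorem 1

### C.1 Upper Bound for a Sub-loop (Proof of Proposition 2)

Let $H=\nabla^2F(z^*)$. By Lemmas 1 and 2, we may fix a constant $B\ge\max\{b_P,L,1\}$.

The segment $[z_p,z_{p+1}]$ lies within $(1/\mu+1/b_0)\|r_p\|$ of $z^*$. Integrating the Hessian along it gives
$$r_{p+1}=\Big(I-\frac H{b_{p+1}}\Big)r_p+e_p,\qquad\|e_p\|\le K\|r_p\|^2,\tag{6}$$
where $K=\max\{1,\ L_{g,2}(1/\mu+1/b_0)/b_0\}$.

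The next proof estimates the stable part of $r_p$ forward in time and the unstable part backward, as is standard for exponential dichotomies [4]. The additional observation is that the sum of the errors in (6) is bounded by $K$ times the increase of $b_p^2$.

**Lemma 3.** Let $\sqrt\tau/2\le\delta\le B$. Let $J\subset[2b_0,2B]$ be an interval of length at most $2\delta$, at distance at least $\delta$ from the spectrum of $H$. Then
$$\#\{p<P:2b_{p+1}\in J\}=\mathcal O\Big(\frac1\delta\log\frac{4\delta}{\sqrt\tau}\Big).$$

*Proof.* The indices in question are consecutive. Discard the first and call the remaining set $\mathcal J$. For $p\in\mathcal J$, both $2b_p$ and $2b_{p+1}$ lie in $J$. The corresponding squared accumulators lie in an interval of length at most $2B\delta$, so
$$\sum_{p\in\mathcal J}\|r_p\|^2\le2B\delta.\tag{7}$$

**Part I: stable and unstable components.** Put $\theta=\mu\delta/B^2\le1$, and let $2b\in J$. An eigenvalue $\lambda$ to the right of $J$ satisfies
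$$|1-\lambda/b|=1+(\lambda-2b)/b\ge1+\theta.$$
An eigenvalue to the left satisfies
$$|1-\lambda/b|=1-\min\{\lambda,2b-\lambda\}/b\le1-\min\{\mu,\delta\}/B\le1-\theta.$$
Let $U_p$ and $S_p$ be the norms of the projections of $r_p$ onto these two groups of eigenspaces, respectively. By (6), for $p\in\mathcal J$,
$$U_{p+1}\ge(1+\theta)U_p-K\|r_p\|^2,\qquad S_{p+1}\le(1-\theta)S_p+K\|r_p\|^2.\tag{8}$$

**Part II: reduction to boundedly many blocks.** Put $h=\theta/(16K)$, so that $h=\Theta(\delta)$ and $2h\le\delta$. Call $p\in\mathcal J$ *small* if $\|r_p\|\le h$. By (7), at most $2B\delta/h^2=\mathcal O(1/\delta)$ indices are not small.

Split $\mathcal J$ into consecutive blocks according to the value of $\lfloor Kb_p^2/h\rfloor$. There are at most $2+2BK\delta/h=\mathcal O(1)$ blocks. Consider a block that contains a small index, and let $p'\le p''$ be its first and last small indices. Then
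$$K\sum_{p'\le p<p''}\|r_p\|^2=K(b_{p''}^2-b_{p'}^2)\le h.$$
Sum the second inequality of (8) forward from $p'$, and the first backward from $p''$. For every $p\in[p',p'']$ this gives
$$S_p\le S_{p'}+h\le2h,\qquad U_p\le U_{p''}+h\le2h.$$
In particular, $\|r_p\|\le4h=\theta/(4K)$ throughout $[p',p'']$.

**Part III: the length of $[p',p'']$.** Let $V_p=U_p-S_p$. Recall that $\|r_p\|>\sqrt\tau$ for $p<P$. For $p\in[p',p'']$, (8) gives
$$V_{p+1}-V_p\ge\theta\|r_p\|-2K\|r_p\|^2\ge\frac\theta2\|r_p\|\ge\frac\theta2\max\{|V_p|,\sqrt\tau\}.$$
So $V_p$ increases. It spends at most $1+2/\theta$ indices in each of the intervals $\pm[0,\sqrt\tau]$ and $\pm[2^j\sqrt\tau,2^{j+1}\sqrt\tau]$, $j\ge0$. Since $|V_p|\le2h\le\delta$, it meets only $\mathcal O(\log(4\delta/\sqrt\tau))$ of these intervals. Summing over the blocks proves the lemma. ∎

We now prove Proposition 2. Let $\mathcal C$ consist of $2b_0$ and the midpoints of the $k$ covering intervals. For $\zeta\in[2b_0,2B]$,
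$$\operatorname{dist}(\zeta,\operatorname{spec}H)\ge\operatorname{dist}(\zeta,\mathcal C)-\sqrt\tau/2,\qquad\operatorname{dist}(\zeta,\mathcal C)\le2B.\tag{9}$$
Fix $\nu\in\mathcal C$. We count the indices $p<P$ for which $\nu$ is a nearest point of $\mathcal C$ to $2b_{p+1}$.

If $|2b_{p+1}-\nu|<\sqrt\tau$, then $b_{p+1}^2$ lies in a fixed interval of length at most $2B\sqrt\tau$. Each step adds more than $\tau$ to it, so there are at most $1+2B/\sqrt\tau$ such indices.

For the other indices, fix a sign and an integer $j\ge0$. Consider the points $\zeta\in[2b_0,2B]$ that have $\nu$ as a nearest point and satisfy $\pm(\zeta-\nu)\in[2^j\sqrt\tau,2^{j+1}\sqrt\tau)$. They form an interval. If it is nonempty, (9) shows that Lemma 3 applies with $\delta=2^{j-1}\sqrt\tau$. It therefore contributes $\mathcal O((j+1)2^{-j}/\sqrt\tau)$ indices.

The series in $j$ converges, and $|\mathcal C|\le k+1$. This proves Proposition 2. ∎

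### C.2 Lower Bound for a Sub-loop (Proof of Proposition 3)

Set
$$M=2500,\qquad m=\Big\lfloor\frac{b_0}{\sqrt{2M\tau}}\Big\rfloor,\qquad N=nm.$$
The hypothesis on $n$ implies $m\ge1$, and hence
$$\frac1{8M}\le\frac{\tau m^2}{b_0^2}\le\frac1{2M},\qquad M\tau N\le\eta b_0^2,\qquad N\ge\frac{nb_0}{142\sqrt\tau}.\tag{10}$$

**Part I: a map on trial sequences.** Let $\mathcal W=[2\tau,M\tau]^N$. We view $W=(W_0,\dots,W_{N-1})\in\mathcal W$ as a trial sequence of squared gradient norms. Define
$$b_p=\Big(b_0^2+\sum_{j<p}W_j\Big)^{1/2}\quad(0\le p\le N),\qquad\lambda_i=2b_{im}\quad(0\le i<n).$$
By (10), $b_0^2\le b_p^2\le(1+\eta)b_0^2$. So all $\lambda_i$ lie in $[2b_0,2b_0(1+\eta)]$.

Write $\lambda_i/b_p-1=1+\xi_{i,p}$, where
$$\xi_{i,p}=\frac{2(b_{im}^2-b_p^2)}{b_p(b_p+b_{im})}.$$
The denominator lies in $[2b_0^2,3b_0^2]$. Therefore $\xi_{i,p}$ has the sign of $im-p$, and
$$|\xi_{i,p}|\le\frac12,\qquad\frac{\tau|p-im|}{b_0^2}\le|\xi_{i,p}|\le\frac{M\tau|p-im|}{b_0^2}.\tag{11}$$
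Define positive numbers $w_{i,p}$, $0\le p\le N$, by
$$w_{i,im}=6\tau,\qquad w_{i,p}=(1+\xi_{i,p})^2\,w_{i,p-1}\quad(1\le p\le N),\tag{12}$$
solving the recursion in both directions from $p=im$. Finally, let $\Psi(W)_p=\sum_{i<n}w_{i,p}$ for $0\le p<N$. The map $\Psi$ is continuous on $\mathcal W$.

**Part II: $\Psi$ maps $\mathcal W$ into itself.** For $|\xi|\le\frac12$ we have $|\xi|\le2|\log(1+\xi)|\le4|\xi|$. The sequence $w_{i,\cdot}$ peaks at $im$. With $q=|p-im|$, (11) and (12) thus give
$$\exp\Big(-\frac{2M\tau q(q+1)}{b_0^2}\Big)\le\frac{w_{i,p}}{6\tau}\le\exp\Big(-\frac{\tau q(q-1)}{2b_0^2}\Big).\tag{13}$$

Fix $p<N$. For $i=\lfloor p/m\rfloor$ we have $q(q+1)\le m^2$. By (10) and (13),
$$\Psi(W)_p\ge6\tau/e\ge2\tau.$$

For the upper bound, list separately the peak times $im\le p$ and the peak times $im>p$, in order of distance from $p$. The $l$-th entry of either list, counted from $l=0$, has $q\ge lm$. For $l\ge1$ this implies $q(q-1)\ge(l-1)^2m^2$. By (10), (13) and comparison with an integral,
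$$\Psi(W)_p\le12\tau\Big(1+\sum_{j\ge0}e^{-j^2/(16M)}\Big)\le12\tau\big(2+2\sqrt{\pi M}\big)<2200\,\tau\le M\tau.$$

**Part III: a fixed point is a true run.** By Brouwer's theorem, a continuous map from a nonempty compact convex subset of $\mathbb R^N$ into itself has a fixed point. Let $W=\Psi(W)$, and set
$$H=\operatorname{diag}(\lambda_0,\dots,\lambda_{n-1},2b_0,\dots,2b_0),\qquad r_0=(\sqrt{w_{0,0}},\dots,\sqrt{w_{n-1,0}},0,\dots,0).$$
Then $\|r_0\|^2=W_0\le2500\tau$. On a quadratic with Hessian $H$, the sub-loop satisfies $r_{p+1}=(I-H/b_{p+1})r_p$.

Suppose that at a step $p<N$ the true accumulator equals the trial value $b_p$, and the first $n$ squared coordinates of $r_p$ are the $w_{i,p}$. This holds at $p=0$. Then $\|r_p\|^2=\Psi(W)_p=W_p>\tau$. So the sub-loop continues, and its next accumulator is the trial value $b_{p+1}$. By (12), its next squared coordinates are the $w_{i,p+1}$. Induction gives $P\ge N$, and (10) completes the proof. ∎

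### C.3 Proof of Theorem 1(a) and (c)

By Proposition 1, every sub-loop starts within $\sqrt E$ of its minimizer. Proposition 2 therefore applies with a uniform constant to both $g(x_t,\cdot)$ and the quadratic $R(x_t,\bar y_t,\cdot)$. It gives $P_t+Q_t=\mathcal O(\min\{d\sqrt T,T\})$, which proves (a).

For (c), Lemmas 1 and 2 bound all accumulators by a constant $B$. If $2b_0>L$, then (4) shows that each step decreases $\|z_p-z^*\|^2$ by at least $(2/L-1/b_0)\tau/B$. Hence $P=\mathcal O(\|z_0-z^*\|^2/\tau)$. Summing over sub-loops gives $\sum_t(P_t+Q_t)=\mathcal O(ET)$. ∎

### C.4 Proof of Theorem 1(b)

Let $b_0=\beta_0$ for the claim about $P_t$, and $b_0=\gamma_0$ for the claim about $Q_t$. Fix $\eta\in(0,\frac12]$ with $2b_0(1+\eta)<L$. For large $T$, apply Proposition 3 with $\tau=1/T$ and
$$n=\min\big\{d,\ \lfloor\eta b_0\sqrt T/50\rfloor\big\}.$$
We obtain $H\succeq\mu I$ and a run of length $P=\Omega(\min\{d\sqrt T,T\})$. Its initial and final gradients satisfy $\|r_0\|\le50\sqrt\tau$ and $\|r_P\|\le\sqrt\tau$. The run started at $-r_0$ has the same length and ends at $-r_P$.

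**Part I: equal outer steps.** We use a long, nearly linear slope, as is common in nonconvex lower bounds (see, e.g., [8]). Let $\Lambda\ge1$ be a large constant with $\alpha_0^2\Lambda^2>A$. Below, $\Lambda$ is chosen first and $T_0$ afterwards. Put
$$s=\Lambda\sqrt\tau\le\tfrac12,\qquad\sigma=\min\Big\{1,\frac\Delta{16\alpha_0}\Big\},\qquad t_*=\Big\lfloor\frac{\sigma T}{\Lambda^2}\Big\rfloor,\qquad\omega=-\frac{\log(1-s^2)}{2s}\in(0,s].$$
Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[0,t_*s]$, zero outside $(-1,t_*s+1)$, and such that $|\chi'|\le2$. Define $\phi$ by $\phi(0)=0$ and
$$\phi'(x)=-\alpha_0s\,e^{\omega(x+s)}\chi(x).$$
Since $t_*s^2\le\sigma$, we have $\omega(x+s)\le2$ on the support of $\chi$. Hence
$$|\phi'|\le8\alpha_0s,\qquad|\phi''|\le20\alpha_0s,\qquad\phi(0)-\inf\phi\le8\alpha_0s(t_*s+1)\le\frac\Delta2+8\alpha_0s.\tag{14}$$

Suppose that $t<t_*$, $x_t=ts$, $\alpha_t=\alpha_0(1-s^2)^{-t/2}$ and $G_t=\phi'(x_t)$. Then $G_t=-\alpha_0s(1-s^2)^{-(t+1)/2}$, and step 4 gives
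$$\alpha_{t+1}=\alpha_0(1-s^2)^{-(t+1)/2},\qquad x_{t+1}=(t+1)s.$$
Both constructions below have $\Phi=\phi$ and $G_t=\phi'(x_t)$. By induction, for all $t\le t_*$,
$$x_t=ts,\qquad|\Phi'(x_t)|^2\ge\alpha_0^2s^2>A/T.$$

**Part II: repeating the run in the $y$-loop.** Let $u=H^{-1}(r_P-r_0)/s$, so that $\|u\|\le51/(\mu\Lambda)$. Define
$$y^*(x)=xu-H^{-1}r_0,\qquad g(x,y)=\tfrac12\big(y-y^*(x)\big)^\top H\big(y-y^*(x)\big),\qquad f(x,y)=\phi(x).$$
The joint Hessian of $g$ is constant. Its norm is at most $2b_0(1+\eta)(1+\|u\|^2)$, which is at most $L$ for large $\Lambda$. Also $\|y^*(0)\|\le50\sqrt\tau/\mu$. Together with (14), this places the problem in $\mathcal P_d$ for large $T$.

Since $\nabla_yf=0$ and $v_0=0$, the variable $v$ stays zero and $G_t=\phi'(x_t)$. The first $y$-loop starts at gradient $r_0$ and ends at $r_P$. Increasing $x$ by $s$ changes this gradient to
$$r_P-sHu=r_0,$$
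and step 1 restores the accumulator $b_0$. So the next sub-loop repeats the same run. By induction, $P_t=P$ for all $t<t_*$.

**Part III: repeating the run in the $v$-loop.** Let $\bar r=(r_P-r_0)/2$, $\tilde r=(r_P+r_0)/2$ and $\kappa=s\sqrt\tau$. Both vectors have norm at most $26\sqrt\tau$. Define
$$g(x,y)=\tfrac12y^\top Hy,\qquad f(x,y)=\phi(x)+\langle\bar r,y\rangle-\kappa\cos\frac{\pi x}s\,\sin\frac{\langle\tilde r,y\rangle}\kappa.$$
The gradient of $f-\phi$ is $\mathcal O(\sqrt\tau)$. The $xx$, $xy$ and $yy$ blocks of its Hessian are bounded by $\pi^2/\Lambda$, $26\pi/\Lambda$ and $676/\Lambda$. By (14), the problem lies in $\mathcal P_d$ for large $\Lambda$ and $T$.

Here $y$ stays zero and $\nabla_x\nabla_yg=0$, so $\Phi=\phi$ and $G_t=\phi'(x_t)$. At $x_t=ts$ we have
$$\nabla_vR(x_t,0,v)=\begin{cases}Hv+r_0,&t\text{ even},\\ Hv-r_P,&t\text{ odd}.\end{cases}$$
An even iteration that starts at $v=0$ has initial gradient $r_0$, and ends with $Hv=r_P-r_0$. The following odd iteration has initial gradient $-r_0$. It ends at gradient $-r_P$, that is, at $v=0$. By induction, $Q_t=P$ for all $t<t_*$.

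In both constructions, the first $t_*$ iterations take $t_*P=\Omega(\min\{dT^{3/2},T^2\})$ inner steps. None of the constants depends on $d$. ∎

### C.5 Complexity Analysis of Algorithm 1 (Proof of Corollary 1)

Proposition 1 gives an $\epsilon$-accurate iterate, and Theorem 1(a) gives the upper bound. For the lower bound, apply Theorem 1(b) with $A=C_0+1$. Since $A/T\ge\epsilon$ for $\epsilon\le1$, none of $x_0,\dots,x_{t_*}$ is $\epsilon$-accurate. ∎

## D Proof of Theorem 2

We use a quadratic plus the Fair loss from robust regression:
$$F(z)=\frac{z^2}2+\frac{|z|}{16}-\frac{\log(1+16|z|)}{256},\qquad F'(z)=z+\frac z{1+16|z|}.$$
The second derivative $F''(z)=1+(1+16|z|)^{-2}$ lies in $[1,2]$ and is $32$-Lipschitz. The problem is
$$g(x,y)=F(y-x),\qquad f(x,y)=\Phi(x)=\frac1{\log(e+(x+1)^2)}.$$
The function $\Phi$ and its first two derivatives are bounded, so Assumptions 1–3 hold.

**Lemma 4.** Run the sub-loop on $F$ with $b_0\in[\frac34,\frac78]$ and $|z_0|\le\frac1{16}$. Then either $P=0$ or $P\ge\frac1{8\sqrt\tau}-8$.

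*Proof.* Put $a_p=16|z_p|$ and $\delta_p=1-b_p$. We claim that $0<\delta_p\le\frac14$ and $a_p\le8\delta_p$ for all $p\le P$. This holds at $p=0$.

Assume the claim at some $p<P$. Then $|r_p|\le2|z_p|\le\delta_p$, so
$$\delta_{p+1}=\delta_p-\frac{r_p^2}{b_p+b_{p+1}}\ge\delta_p\Big(1-\frac23\delta_p\Big)>0.\tag{15}$$
With $b=b_{p+1}<1$, we have $a_{p+1}=\psi_p(a_p)$, where
$$\psi_p(a)=a\Big(\frac1b-1\Big)+\frac a{b(1+a)}=a\Big[1+\frac1b\Big(2\delta_{p+1}-\frac a{1+a}\Big)\Big].\tag{16}$$
The first form shows that $\psi_p$ is increasing and that $\psi_p(a)\ge a/(1+a)$. The second form, with $1+8\delta_p\le3$ and $\delta_{p+1}\le\delta_p$, gives
$$a_{p+1}\le\psi_p(8\delta_p)\le8\delta_p\Big(1-\frac23\delta_p\Big)\le8\delta_{p+1}.$$
This proves the claim.

Now suppose $P\ge1$. Since $|F'(z)|$ increases with $|z|$, the last step has $a_P<a_{P-1}$. By (16) and $|z_P|\le|r_P|$,
$$2\delta_P<\frac{a_{P-1}}{1+a_{P-1}}\le a_P\le16\sqrt\tau.$$
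On the other hand, (15) implies $1/\delta_{p+1}\le1/\delta_p+1$. Hence $P\ge1/\delta_P-1/\delta_0\ge1/(8\sqrt\tau)-8$. ∎

It remains to count the nonempty sub-loops. Since $\nabla_yf=0$, we have $G_t=\Phi'(x_t)$. So the sequence $(x_t)$ does not depend on $T$ or on the reset values. The proof of Proposition 1 shows that $\alpha_t=\Theta(1)$.

For $x\ge0$ we have $\Phi'(x)<0$ and
$$h(x):=1/|\Phi'(x)|=\Theta\big((x+2)\log^2(x+2)\big).$$
The steps $s_t=x_{t+1}-x_t=1/(\alpha_{t+1}h(x_t))$ lie in $(0,1)$. Since $h$ changes by a bounded factor on unit intervals, $\int_{x_t}^{x_{t+1}}h=\Theta(1)$. Thus $\int_0^{x_t}h=\Theta(t)$, and for large $t$,
$$x_t=\Theta\big(\sqrt t/\log t\big),\qquad s_t=\Theta\big(1/(\sqrt t\log t)\big).$$

Let $T$ be large and consider $T/2\le t<T$. Every iteration ends with $|\bar y_t-x_t|\le\sqrt\tau$. Each sub-loop in this range therefore starts with $|z_0|\le\sqrt\tau+s_{t-1}\le\frac1{16}$, and Lemma 4 applies.

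If $j$ consecutive sub-loops in this range are empty, then $y$ stays fixed while $x$ advances by $\Omega(j/(\sqrt T\log T))$. This advance is at most $2\sqrt\tau$, so $j=\mathcal O(\log T)$. Hence $\Omega(T/\log T)$ sub-loops are nonempty, and each takes at least $\sqrt T/8-8$ steps. ∎

## E Proof of Theorem 3

Let $\beta^{(t)}$ be the $y$-accumulator of Algorithm 2 after $t$ outer iterations, with $\beta^{(0)}=\beta_0$. Each sub-loop starts with the accumulator at which the previous one ended. The inequalities (3) therefore telescope over $t$. By Proposition 1,
$$\tau\sum_{t<T}P_t\le\big(\beta^{(T)}\big)^2,\qquad\beta^{(T)}-\beta_0\le\frac{LE}2+L\log\frac{\beta^{(T)}}{\beta_0}.$$
Lemma 1 gives $\beta^{(T)}=\mathcal O(1)$, so $\sum_tP_t=\mathcal O(1/\tau)=\mathcal O(T)$. The same argument applied to $\gamma$ gives $\sum_tQ_t=\mathcal O(T)$. This proves Theorem 3. Taking $T=\lceil C_0/\epsilon\rceil$ in Proposition 1 proves Corollary 2. ∎
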